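# How Many Perturbed Quantile Paths Determine a Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract**

In Kozek (2005) a quantile and a score function are read off the path traced by a perturbed $p$-quantile as its window width varies. We ask how many such paths, each known for all window widths, determine the whole distribution. For the uniform perturbation we give a complete answer. Any four levels $p$ determine every distribution. Three levels do so if and only if the differences of their log-odds have an irrational ratio. Two levels determine every distribution with a finite mean, but not the Cauchy distribution. One level determines no distribution with a positive continuous density. The sets of levels that determine every distribution are also exactly those whose estimating functions span the centred square integrable functions at every distribution. Hence, in regular one-parameter models with continuous distributions supported on an interval, linear combinations of the corresponding M-estimators come arbitrarily close to the Cramér–Rao bound. We also classify the determining finite sets of levels for the Cauchy perturbation and give a sufficient condition for the normal perturbation.

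*AMS (2000) subject classification.* Primary 62E10; secondary 62G30, 62G35, 62F12.

*Keywords and phrases.* Characterization of distributions, efficiency, kernel estimators, M-estimators, perturbed quantiles, window design.

## 1 Introduction

Consider independent real random variables $Y$ and $Z$, where $Y$ has cumulative distribution function (cdf) $F$ and $Z$ has a known continuous symmetric distribution. For $h>0$ write $H_h$ for the cdf of $Y-hZ$. The *perturbed $p$-quantile* of $F$ is
$$Q_{p,h}(F)=\inf\{x: H_h(x)\ge p\},\qquad 0<p<1 .$$
We call the function $h\mapsto Q_{p,h}(F)$, $h>0$, the *path* of $F$ at level $p$.

The sample version of $Q_{p,h}(F)$ goes back to Nadaraya (1964). It is the one-sample case of the smoothed regression quantiles of Kaplan and Sun (2017) and Fernandes, Guerre and Horta (2021), where $h$ is a tuning constant and the motion along the path is a bias. Kozek (2005) uses this motion as information. He fits a polynomial in $h$ to several points of one path, and its first two coefficients estimate the quantile $Q(p)$ and the score function $-f'(Q(p))/f(Q(p))$. This raises the question of what else the paths contain, and of how much information is lost by combining perturbed quantiles at only a few levels.

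We say that a set of levels $P\subset(0,1)$ *determines* $F$ if no other cdf has the same paths as $F$ at all $p\in P$. No condition is placed on the competing cdf. Except in Section 6, $Z$ is uniform on $(-1,1)$, as in the examples of Kozek (2005). With $r_i=p_i/(1-p_i)$, our main result (Theorem 4.1) states that $P$ determines every cdf if and only if
$$P\text{ has at least four elements, or }P=\{p_1,p_2,p_3\}\text{ and }\frac{\log(r_3/r_1)}{\log(r_2/r_1)}\text{ is irrational.}\tag{1}$$
Thus the levels $\frac13,\frac12,\frac34$ always suffice, while the quartile levels $\frac14,\frac12,\frac34$ do not. Condition (1) also decides whether the estimating functions of the perturbed quantiles span $L^2_0(F)$, the centred square integrable functions, for every $F$. For two levels these properties have different thresholds. Student's distribution with $\nu$ degrees of freedom is determined exactly when $\nu>1$, and the spanning property holds exactly when $\nu\ge2$.

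We know of no earlier treatment of these questions. For uniform $Z$, the number $Q_{p,h}(F)-(2p-1)h$ is an asymmetrically clipped Huber functional. Taggart (2022) studies such functionals for fixed clipping constants and gives the area interpretation from which we start. Efficient combinations of unsmoothed quantiles use levels that fill out $(0,1)$, cf. Chernoff, Gastwirth and Johns (1967). The closest uniqueness theorem is that of Allen and Kon (2014). They recover an exponentially decaying function, up to a factor, from the multiscale zero crossings of its wavelet transform, and show that algebraic decay is not enough. Their method passes through moments, whereas Theorem 4.1 has no tail assumption.

Two of our tools are borrowed from geometry. Reflections of a convex curve along parallel chords were used by John (1941) for the string equation. Inscribed polygons closed under such reflections are the obstruction in the theorem of Gardner and McMullen (1980) on X-rays of convex bodies. Our curve is unbounded, so the polygons are infinite, and the main work is to decide which tails of $F$ they permit.

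Section 2 turns paths into reflections of the line. Section 3 deals with one and two levels, and Section 4 with three and four. Section 5 applies the results to combined M-estimators. Section 6 shows how the answer depends on the perturbation.

## 2 Perturbed Quantiles, Chords and Reflections

For uniform $Z$ we have $H_h(x)=(2h)^{-1}\int_{x-h}^{x+h}F(t)\,dt$. Put
$$L_p(x)=\int_0^x(F(t)-p)\,dt,\qquad r_p=\frac p{1-p}.$$
The function $L_p$ is convex, with $L_p(x)\sim(1-p)x$ as $x\to\infty$ and $L_p(x)\sim p|x|$ as $x\to-\infty$. Call $[a,b]$, $a<b$, a *$p$-chord* if $L_p(a)=L_p(b)$, that is, if $F$ has average $p$ over $[a,b]$. An interval is a chord for at most one level, and $H_h(x)=p$ exactly when $[x-h,x+h]$ is a $p$-chord.

Let $[l,l']$ be the set of minimizers of $L_p$. For $x\notin[l,l']$ let $\sigma_p(x)$ be the other point at which $L_p$ takes the value $L_p(x)$. On $[l,l']$ put $\sigma_p(x)=l+l'-x$. The *reflection* $\sigma_p$ is a decreasing homeomorphism of the line, equal to its own inverse, and
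$$L_p\circ\sigma_p=L_p,\qquad \sigma_p(x)\sim r_p|x|\quad(x\to-\infty).\tag{2}$$
A continuous function $D$ is *$P$-invariant* if $D\circ\sigma_p=D$ for all $p\in P$.

With $q=Q_{p,h}(F)$, the estimating function of the perturbed quantile is
$$\psi_{p,h}(y)=\frac1{2h}\int_{q-h}^{q+h}\bigl(p-1\{y\le t\}\bigr)\,dt .$$
It belongs to $L^2_0(F)$. We say that $P$ is *complete at $F$* if the functions $\psi_{p,h}$, $p\in P$, $h>0$, span a dense subspace of $L^2_0(F)$.

**Lemma 2.1**

(a) *If $G\ne F$ has the same paths as $F$ at the levels in $P$, then $D(x)=\int_0^x(G-F)\,dt$ is nonconstant and $P$-invariant.*

(b) *If a nonzero $g\in L^2_0(F)$ is orthogonal to all $\psi_{p,h}$, $p\in P$, then $D(x)=\int_0^xE[g(Y)1\{Y\le t\}]\,dt$ is nonconstant and $P$-invariant.*

(c) *Let $F$ have a positive continuous density $f$. Let $D\in C^2$ be nonconstant and $P$-invariant, with $D'(\pm\infty)=0$. If $D''/f\in L^2(F)$, then $P$ is not complete at $F$. If $D''/f$ is bounded, then $P$ does not determine $F$.*

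*Proof of Lemma 2.1.* In both (a) and (b) the hypothesis gives
$$D(q+h)=D(q-h)\quad\text{for } q=Q_{p,h}(F),\ h>0,\ p\in P.\tag{3}$$
The $p$-chords not contained in $[l,l']$ are strictly nested and longer than $l'-l$. Each is therefore the only $p$-chord of its length, and so occurs in (3). For $2h\le l'-l$ we have $q=l+h$, and (3) makes $D$ constant on $[l,l']$. Hence $D$ is $P$-invariant. If $D$ were constant, its right-continuous integrand would vanish, giving $G=F$ or $g=0$.

In (c) we have $l=l'$, so invariance implies (3). The function $g=D''/f$ is nonzero and centred, with $E[g(Y)1\{Y\le t\}]=D'(t)$. By (3) it is orthogonal to every $\psi_{p,h}$. If $g$ is bounded, then for small $\eta>0$ the function $G=F+\eta D'$ is a cdf with a positive density. By (3) it has the same paths as $F$. □

The next lemma shows that a single nonconstant invariant function forces the reflections to act on a lattice.

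**Lemma 2.2** *Let $P$ have at least two elements and let $D$ be nonconstant and $P$-invariant.*

(a) *There are an increasing sequence $(x_n)_{n\in\mathbb Z}$, unbounded in both directions, integers $m_p$, and constants $\lambda>1$, $\kappa>0$ such that*
$$\sigma_p(x_n)=x_{m_p-n},\qquad r_p=\kappa\lambda^{m_p}\qquad(p\in P,\ n\in\mathbb Z).$$

(b) *There are $\delta>0$ and $C>1$ such that, for all large $x$, each of $[x,Cx]$ and $[-Cx,-x]$ contains an interval over which $D$ rises by $\delta$ and one over which it falls by $\delta$.*

*Proof of Lemma 2.2.* Choose $\alpha<\beta$ in the range of $D$. A *crossing* is an interval $[a,b]$ with $\{D(a),D(b)\}=\{\alpha,\beta\}$ and $\alpha<D<\beta$ on $(a,b)$. Crossings exist and have disjoint interiors. By uniform continuity on compact sets, only finitely many meet any bounded set. Each $\sigma_p$ permutes them, exchanging rising and falling ones.

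The set $X$ of their endpoints is thus locally finite and invariant. If it were bounded on one side, it would be bounded on both, and $[\min X,\max X]$ would be a chord at two levels. So $X=\{x_n:n\in\mathbb Z\}$ as stated. Being a decreasing bijection of $X$, each $\sigma_p$ has the form $x_n\mapsto x_{m_p-n}$.

By (2), $x_{m_p+n}\sim r_p|x_{-n}|$ as $n\to\infty$. For $p<p'$ in $P$ and $k=m_{p'}-m_p$ this gives
$$x_{n+k}/x_n\to r_{p'}/r_p>1,\qquad x_{-n-k}/x_{-n}\to r_{p'}/r_p .\tag{4}$$
Hence $k>0$ and $x_n^{1/n}\to(r_{p'}/r_p)^{1/k}$. The limit $\lambda$ cannot depend on the pair $p,p'$, which proves (a).

Every crossing has the form $[x_n,x_{n+1}]$. The map $\sigma_{p'}\circ\sigma_p$ shifts indices by $k$ and preserves the direction of a crossing. So any $k$ consecutive intervals $[x_n,x_{n+1}]$ include crossings of both directions. Together with (4) this proves (b), with $\delta=\beta-\alpha$. □

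## 3 Paths at One and Two Levels

Write $\tau(x)=\min\{F(-x),\,1-F(x)\}$ for the lighter of the two tails.

**Theorem 3.1** *Let $F$ be any cdf and let $P$ contain two distinct levels.*

(a) *If $\liminf_{x\to\infty}x\,\tau(x)=0$, then $P$ determines $F$.*

(b) *If $\liminf_{x\to\infty}x^2\tau(x)<\infty$, then $P$ is complete at $F$.*

*Proof of Theorem 3.1.* (a) Suppose that $G\neq F$ has the same paths, and apply Lemma 2.2(b) to the function $D$ of Lemma 2.1(a). Since $G-F\le1-F$, a rise in $[x,Cx]$ gives $\delta\le Cx(1-F(x))$. Since $F-G\le F$, a fall in $[-Cx,-x]$ gives $\delta\le CxF(-x)$. Hence $\liminf x\tau(x)>0$.

(b) Suppose that $g$ and $D$ are as in Lemma 2.1(b), and put $\epsilon(x)^2=E[g(Y)^21\{|Y|\ge x\}]$. Since $g$ is centred, the Cauchy–Schwarz inequality bounds the integrand of $D$ in absolute value by $\epsilon(x)\sqrt{1-F(x)}$ on $[x,\infty)$ and by $\epsilon(x)\sqrt{F(-x)}$ on $(-\infty,-x]$. Lemma 2.2(b) gives $\delta\le Cx\,\epsilon(x)\sqrt{\tau(x)}$. As $\epsilon(x)\to0$, we get $x^2\tau(x)\to\infty$. □

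In particular, a finite mean suffices in (a) and a finite variance in (b). Applied to an empirical cdf, (a) shows that the sample paths at any two levels retain all the order statistics.

The recovery can be made explicit. Let $F$ be continuous and strictly increasing, and let $p_1<p_2$. Write $\sigma_i=\sigma_{p_i}$, $r_i=r_{p_i}$ and $T=\sigma_2\circ\sigma_1$. The paths give the reflections directly, because $\sigma_p(q\pm h)=q\mp h$ for $q=Q_{p,h}(F)$. A fixed point of $T$ would yield either a chord at both levels or a point where $F$ equals both $p_1$ and $p_2$, so there is none. By (2),
$$T(x)/x\to r_2/r_1\ \ (x\to\infty),\qquad T^{-1}(x)/x\to r_2/r_1\ \ (x\to-\infty).\tag{5}$$
Hence $T(x)>x$ everywhere. Put $b_j=T^j(x)$ and $a_j=\sigma_1(b_j)$, so that $b_j\to\infty$. Adding the integrals of $1-F$ over successive chords gives, when $EY_+<\infty$,
$$E(Y-x)_+=\sum_{j\ge0}\bigl[(1-p_2)(b_{j+1}-a_j)-(1-p_1)(b_j-a_j)\bigr].$$
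The derivative of the left-hand side is $F(x)-1$.

We now show that both exponents in Theorem 3.1 are sharp.

**Theorem 3.2** *Let $F$ have a positive continuous density $f$ on the real line.*

(a) *A single level neither determines $F$ nor is complete at $F$.*

(b) *Suppose that $f(\pm x)\asymp x^{-1-\nu_\pm}$ as $x\to\infty$, where $\nu_\pm>0$, and let $\nu=\max(\nu_+,\nu_-)$. A pair of distinct levels determines $F$ if and only if $\nu>1$. It is complete at $F$ if and only if $\nu\ge2$.*

*Proof of Theorem 3.2.* For (a), apply Lemma 2.1(c) to $D=\chi\circ L_p$, where $\chi\in C^2$ is nonzero and has compact support in $(\min L_p,\infty)$.

In (b), sufficiency follows from Theorem 3.1. For necessity, we construct a nonconstant invariant $D\in C^2$ with
$$D'(x)=O(|x|^{-1}),\qquad D''(x)=O(x^{-2}).\tag{6}$$
Then $D''/f$ is bounded if $\nu\le1$ and lies in $L^2(F)$ if $\nu<2$, so Lemma 2.1(c) applies.

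Let $a=Q(p_1)$ and $b=Q(p_2)$ be the fixed points of $\sigma_1$ and $\sigma_2$, and let $J=[a,b]$. Since $[a,T(a)]=J\cup\sigma_2(J)$, the images of $J$ under the alternating compositions $\gamma$ of $\sigma_1$ and $\sigma_2$, including the identity, tile the line. Choose a nonzero $D_0\in C^2$ with compact support $S\subset(a,b)$, and set $D=D_0\circ\gamma^{-1}$ on $\gamma(J)$. This function is invariant. It is $C^2$, because a reflection is a local $C^2$ diffeomorphism away from its fixed point, and $a,b$ are interior to no tile.

Fix $0<\epsilon<\min(1,\nu_+,\nu_-)$. Let $\sigma$ be either reflection and $L$ the corresponding function $L_p$. Then $xL'(x)/L(x)=1+O(|x|^{-\epsilon})$ and $|\sigma(x)|\asymp|x|$ as $|x|\to\infty$. Differentiating $L\circ\sigma=L$ once and twice gives
$$\frac{x\sigma'(x)}{\sigma(x)}=1+O(|x|^{-\epsilon}),\qquad
\frac{\sigma''(x)}{\sigma'(x)}=\frac{f(x)}{L'(x)}-\frac{f(\sigma(x))\sigma'(x)}{L'(\sigma(x))}=O(|x|^{-1-\epsilon}).$$

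Let $(\gamma_n)$ be either of the two sequences of alternating compositions in which $\gamma_{n+1}$ is $\gamma_n$ followed by a reflection. By (5), $|\gamma_n|$ grows geometrically, uniformly on $J$. For large $n$ the chain rule gives, uniformly on $S$,
$$\frac{\gamma_{n+1}'}{\gamma_{n+1}}=\frac{\gamma_n'}{\gamma_n}\bigl(1+O(|\gamma_n|^{-\epsilon})\bigr),\qquad
\frac{\gamma_{n+1}''}{\gamma_{n+1}'}=\frac{\gamma_n''}{\gamma_n'}+O\bigl(|\gamma_n'|\,|\gamma_n|^{-1-\epsilon}\bigr).$$
The first relation shows that $|\gamma_n'|\asymp|\gamma_n|$. The second then shows that $\gamma_n''/\gamma_n'$ is bounded. Now (6) follows from
$$D'\circ\gamma=\frac{D_0'}{\gamma'},\qquad D''\circ\gamma=\frac{D_0''-D_0'\gamma''/\gamma'}{(\gamma')^2}.\qquad\square$$

## 4 Paths at Three and Four Levels

**Theorem 4.1** *For the uniform perturbation and a nonempty set $P\subset(0,1)$, the following are equivalent:*

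(i) *$P$ determines every cdf;*

(ii) *$P$ is complete at every cdf;*

(iii) *$P$ satisfies condition (1).*

*If (1) fails, then (i) and (ii) already fail at a cdf with a positive real-analytic density.*

We need two lemmas. The first shows that four reflections can preserve a nonconstant function only if $F$ has a tail light enough for Theorem 3.1.

**Lemma 4.1** *If $P$ has four elements and a nonconstant $P$-invariant function exists, then $1-F(x)=O(x^{-2})$ as $x\to\infty$.*

*Proof of Lemma 4.1.* Take $x_n$ and $\lambda$ from Lemma 2.2, and put $c_i=m_{p_i}-1$. After renaming $\kappa$, we have $r_i=\kappa\lambda^{c_i}$ for $i=1,\dots,4$. Let
$$u_n=\int_{x_n}^{x_{n+1}}F\,dt\ge0,\qquad v_n=\int_{x_n}^{x_{n+1}}(1-F)\,dt\ge0 .$$
The increment of $L_{p_i}$ over the $n$th interval is $(1-p_i)(u_n-r_iv_n)$. The reflection $\sigma_{p_i}$ exchanges the intervals numbered $-n$ and $n+c_i$, so their increments are opposite:
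$$u_{n+c_i}+u_{-n}=r_i\,(v_{n+c_i}+v_{-n}),\qquad n\in\mathbb Z,\ i=1,\dots,4.\tag{7}$$

*Step 1: the characteristic roots.* Regard (7) as a system for the four sequences $u_n,v_n,u_{-n},v_{-n}$. If $z$ denotes the forward shift, its matrix has rows $(z^{c_i},-r_iz^{c_i},1,-r_i)$. Let the Laurent polynomial $\Delta(z)$ be its determinant. Multiplying by the adjugate shows that $\Delta$, applied to the shift, annihilates both $u$ and $v$. For real $\alpha$,
$$\Delta(\lambda^\alpha)=\kappa^{-2\alpha}\det\bigl(r_i^\alpha,\ r_i^{\alpha+1},\ 1,\ r_i\bigr)_{i=1}^4 .\tag{8}$$

We use the following classical fact (Pólya and Szegő, 1976, Part V, Problem 75). A nonzero function $\sum_jR_j(\log r)\,r^{a_j}$, with distinct real $a_j$ and real polynomials $R_j$, has fewer than $\sum_j(1+\deg R_j)$ positive zeros.

It follows that (8) vanishes only for $\alpha\in\{-1,0,1\}$. The derivative in $\alpha$ of the determinant equals $\det(r_i\log r_i,r_i^2,1,r_i)$ at $\alpha=1$ and $\det(r_i^{-1},\log r_i,1,r_i)$ at $\alpha=-1$. Both are nonzero by the same fact. So the positive roots of $\Delta$ are $\lambda^{-1},1,\lambda$, and the roots $\lambda^{\pm1}$ are simple. Since $\Delta\not\equiv0$, we have
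$$u_n=\sum_\zeta A_\zeta(n)\zeta^n,\qquad v_n=\sum_\zeta B_\zeta(n)\zeta^n\qquad(n\in\mathbb Z).$$
Here $\zeta$ runs over the nonzero roots of $\Delta$, and $A_\zeta,B_\zeta$ are polynomials of degree less than the multiplicity of $\zeta$.

*Step 2: the root $1$ does not occur.* The sequences $n^j\zeta^n$ are linearly independent. Hence the real polynomials $A_1(n)=\sum a_jn^j$ and $B_1(n)=\sum b_jn^j$ satisfy (7) by themselves. Suppose that they are not both zero, and let $d$ be the larger degree. If $d$ is even, the coefficient of $n^d$ gives $a_d=r_ib_d$ for all $i$. If $d$ is odd, the coefficient of $n^{d-1}$ gives
$$d\,a_dc_i+2a_{d-1}=r_i(d\,b_dc_i+2b_{d-1}),\qquad c_i=\frac{\log(r_i/\kappa)}{\log\lambda}.$$
This is a combination of $1,\log r,r,r\log r$ with four positive zeros. In both cases $a_d=b_d=0$, a contradiction.

*Step 3: positivity.* Let $w$ be $u$ or $v$. If $w\not\equiv0$, let $\rho$ be the largest modulus of a root occurring in it. The function $W(z)=\sum_{n\ge0}w_nz^n$ is rational and has radius of convergence $1/\rho$. Inside that disc $|W(z)|\le W(|z|)$. So $1/\rho$ is a pole, and no pole on the circle $|z|=1/\rho$ has higher order. By Steps 1 and 2, $\rho\in\{\lambda,\lambda^{-1}\}$ and all these poles are simple. Therefore $w_n=O(\rho^n)$ as $n\to\infty$, and $w_n$ is not $o(\rho^n)$.

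In particular $u_n=O(\lambda^n)$. Since $F(x)\to1$, we have $v_n=o(u_n)$, so $\rho=\lambda$ is impossible for $v$. Thus $v_n=O(\lambda^{-n})$, while $x_n=O(\lambda^n)$. This gives $\int_x^\infty(1-F)\,dt=O(1/x)$, and hence
$$1-F(2x)\le x^{-1}\int_x^{2x}(1-F)\,dt=O(x^{-2}).\qquad\square$$

With only three levels, the analogue of (7) is underdetermined and heavy tails become possible.

**Lemma 4.2** *Let $P=\{p_1,p_2,p_3\}$, with $\log(r_3/r_1)/\log(r_2/r_1)$ rational. There is a cdf with a positive real-analytic density which $P$ does not determine and at which $P$ is not complete.*

*Proof of Lemma 4.2.* Put $c_i=\log r_i$, and define positive numbers $S_1,S_2,S_3$ by
$$\prod_{i=1}^3(t-\sqrt{r_i})=t^3-S_1t^2+S_2t-S_3 .$$
For $\epsilon>0$ let
$$u(s)=e^{s}+\epsilon\bigl(S_3e^{-s/2}-S_2e^{s/2}\bigr),\qquad v(s)=e^{-s}+\epsilon\bigl(e^{s/2}-S_1e^{-s/2}\bigr).$$
Then
$$u(s)+u(c_i-s)=r_i\bigl(v(s)+v(c_i-s)\bigr),\qquad i=1,2,3.\tag{9}$$
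Indeed, the terms in $e^{\pm s}$ agree because $e^{c_i}=r_i$. The terms in $e^{\pm s/2}$ agree because $\sqrt{r_i}$ is a root of the cubic. Further,
$$W:=u'v-uv'=2+\frac\epsilon2\bigl(e^{3s/2}-3S_1e^{s/2}-3S_2e^{-s/2}+S_3e^{-3s/2}\bigr)+\epsilon^2(S_1S_2-S_3).$$
Fix $\epsilon$ so small that $u$, $v$ and $W$ are positive on the whole line. Then $W\asymp e^{3|s|/2}$ and $u+v\asymp e^{|s|}$. Define
$$x(s)=\int_0^s(u+v)\,dt,\qquad F(x(s))=\frac{u(s)}{u(s)+v(s)} .$$
This is a cdf with the positive real-analytic density $f(x(s))=W/(u+v)^3$.

The derivative of $L_{p_i}(x(s))$ in $s$ is $(1-p_i)(u-r_iv)$, which is odd about $c_i/2$ by (9). Therefore $\sigma_{p_i}(x(s))=x(c_i-s)$. By hypothesis there is $\omega>0$ with $\omega(c_i-c_1)\in2\pi\mathbb Z$ for all $i$. So
$$D(x(s))=\cos\omega(s-c_1/2)$$
defines a nonconstant $P$-invariant function. With $d(s)=-\omega\sin\omega(s-c_1/2)$, we have at the point $x(s)$
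$$D'=\frac d{u+v}\to0\quad(|s|\to\infty),\qquad \frac{D''}f=\frac{d'(u+v)-d(u+v)'}{W}=O(e^{-|s|/2}).$$
Lemma 2.1(c) applies. □

*Proof of Theorem 4.1.* Assume (1), and suppose that (i) or (ii) fails at $F$. Lemma 2.1 provides a nonconstant $P$-invariant function. If $P$ has three elements, Lemma 2.2(a) makes the ratio in (1) rational, a contradiction. If $P$ has at least four, Lemma 4.1 gives $\tau(x)=O(x^{-2})$. By Theorem 3.1, $P$ then determines $F$ and is complete at $F$, again a contradiction.

If (1) fails and $P$ has at most two elements, both properties fail at the Cauchy distribution by Theorem 3.2. The remaining case is Lemma 4.2. □

## 5 Efficiency of Combined Perturbed Quantiles

Let $F$ be continuous, with an interval as its support, and let $\hat F_n$ be the empirical cdf of an independent sample of size $n$. The M-estimator $\hat Q_{p,h}=Q_{p,h}(\hat F_n)$ solves a monotone Lipschitz estimating equation whose expectation has nonzero slope at the root. It is therefore asymptotically linear (van der Vaart, 1998, Lemma 5.10 and Theorem 5.21), with influence function
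$$\varphi_{p,h}=\frac{2h\,\psi_{p,h}}{F(q+h)-F(q-h)},\qquad q=Q_{p,h}(F).$$

Consider a one-parameter model with $F_{\theta_0}=F$, differentiable in quadratic mean at $\theta_0$, with score $g\ne0$. A finite window design $(p_j,h_j)$ with $p_j\in P$, together with real weights $w_j$, gives the statistic
$$T_n=\theta_0+\sum_jw_j\bigl(\hat Q_{p_j,h_j}-Q_{p_j,h_j}(F)\bigr).\tag{10}$$
It is *regular* if the limit law of $\sqrt n(T_n-\theta_n)$ under $\theta_n=\theta_0+t/\sqrt n$ does not depend on $t$. Let $\Pi$ be the orthogonal projection on the closed span of the $\psi_{p,h}$, $p\in P$, $h>0$.

**Theorem 5.1** *Under these assumptions, the infimum of the asymptotic variances of regular statistics (10) is $1/E(\Pi g)^2$. It equals the Cramér–Rao bound $1/Eg^2$ in every such model through $F$ if and only if $P$ is complete at $F$. This holds for every such $F$ under condition (1), and for any two levels if $F$ has a finite variance.*

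*Proof of Theorem 5.1.* Put $\varphi=\sum_jw_j\varphi_{p_j,h_j}$. By Le Cam's third lemma, the limit law under $\theta_n$ is normal with mean $t(Eg\varphi-1)$ and variance $E\varphi^2$. So regularity means $E[\varphi\,\Pi g]=1$, which implies $E\varphi^2\ge1/E(\Pi g)^2$. If $\Pi g\ne0$, this bound is approached by approximating $\Pi g/E(\Pi g)^2$ in $L^2(F)$ and rescaling. If $\Pi g=0$, no statistic (10) is regular and the infimum is infinite.

Every $g\in L^2_0(F)$ is the score of some model (van der Vaart, 1998, Example 25.16), which gives the second assertion. The last follows from Theorems 4.1 and 3.1. □

In a location model $F_\theta(x)=F_0(x-\theta)$, regularity means $\sum_j w_j=1$. Then (10) equals $\sum_jw_j(\hat Q_{p_j,h_j}-Q_{p_j,h_j}(F_0))$, which does not involve $\theta_0$. Adding $F_0^{-1}(p)$ gives an estimator of the $p$-quantile of $F_\theta$ with the same efficiency. Thus, under the assumptions of Theorem 5.1, four fixed levels and finitely many fixed windows achieve any efficiency below one. The windows and weights depend on the model and on the efficiency required.

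## 6 Cauchy and Normal Perturbations

For the Cauchy and normal perturbations, three generic levels again suffice, but no fixed number of arbitrary levels does.

**Theorem 6.1** *Let $Z$ be standard Cauchy. A finite nonempty set $P$ determines every cdf if and only if it is not contained in an arithmetic progression.*

*Proof of Theorem 6.1.* Suppose that $P\subset p_1+N^{-1}\mathbb Z$, where we may take the real number $N$ to be at least 1. For the standard Cauchy cdf $F$ we have $H_h(x)=1-\pi^{-1}\arg(x+ih+i)$. For small $\eta>0$,
$$G(x)=F(x)+\eta\operatorname{Im}\bigl[e^{iN\pi(1-p_1)}(x+i)^{-N}\bigr]$$
is another cdf. Convolution with the Cauchy kernel replaces $x$ by $x+ih$ in the added term. That term then vanishes on the paths of $F$ at all levels in $P$, so the paths agree.

Conversely, let $G\neq F$ have the same paths. We may assume that $P$ has at least two elements. On the strip $0<\operatorname{Im}\zeta<\pi$ define
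$$\phi(\zeta)=E\bigl[\log(e^\zeta-Y)-\tfrac12\log(1+Y^2)\bigr].$$
Then $\operatorname{Im}\phi(\zeta)=\pi(1-H_h(x))$ for $e^\zeta=x+ih$. By bounded convergence, $\phi'(\zeta)\to1$ and $\operatorname{Im}(\phi(\zeta)-\zeta)\to0$ as $\operatorname{Re}\zeta\to\infty$, uniformly in closed substrips. So $\phi$ is injective far out in any such substrip. By the argument principle it has a holomorphic inverse on a neighbourhood of
$$\{s+i\pi(1-p):\ s\ge s_0,\ p_1\le p\le p_1+d\},$$
where $p_1=\min P$, $p_1+d=\max P$ and $s_0$ is large.

The difference of the perturbed cdfs of $G$ and $F$ is a nonzero bounded harmonic function of $x+ih$. In the coordinates $(s,p)$ it vanishes whenever $p\in P$. It therefore has an expansion
$$\sum_{k\ge1}a_ke^{-ks/d}\sin\frac{k\pi(p-p_1)}d,$$
with some $a_k\ne0$. Letting $s\to\infty$ shows that the first nonzero term vanishes at every $p\in P$. Hence $P\subset p_1+(d/k)\mathbb Z$ for that $k$. □

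**Theorem 6.2** *Let $Z$ be standard normal with cdf $\Phi$. Let $p_1<p_2<p_3$ and $z_i=\Phi^{-1}(p_i)$. Suppose that for no real $\mu$ does a nonzero solution of $y''+\xi y'+\mu y=0$ vanish at $z_1,z_2,z_3$. Then $\{p_1,p_2,p_3\}$ determines every cdf. For given $p_1,p_3$, the hypothesis excludes only countably many $p_2$. There are, however, arbitrarily large finite sets of levels that do not determine $\Phi$.*

The proof uses the Dirichlet quotient method for parabolic equations, cf. Agmon and Nirenberg (1967) and Henry (1985).

*Proof of Theorem 6.2.* Let $G\ne F$ share the smooth paths $q_i(h)=Q_{p_i,h}(F)$. We have $q_i(h)/h\to z_i$ as $h\to\infty$. With $V=(q_i-Y)/h$, implicit differentiation and bounded convergence give
$$q_i'(h)=E[V\Phi'(V)]/E\Phi'(V)\to z_i .$$

The difference $w(x,h)$ of the perturbed cdfs satisfies $w_h=hw_{xx}$. For each $h$ it is analytic in $x$, and it is not identically zero because normal convolution is injective. Put
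$$\ell=\frac{q_3-q_1}{z_3-z_1},\qquad x=q_1+\ell\,(\xi-z_1),\qquad ds=h\ell^{-2}\,dh .$$
Then $s\to\infty$ as $h\to\infty$. The function $W(\xi,s)=w(x,h)$ vanishes at $\xi=z_1,z_3$ and satisfies
$$W_s=-AW+bW_\xi,\qquad A=-\partial_\xi^2-\xi\partial_\xi,$$
where $b\to0$ uniformly on $[z_1,z_3]$.

With Dirichlet conditions, $A$ is self-adjoint in $L^2([z_1,z_3],e^{\xi^2/2}d\xi)$. Its eigenvalues are simple and satisfy $\mu_k=k^2\pi^2/(z_3-z_1)^2+O(1)$. Put
$$\hat W=W/\|W\|,\qquad N=\langle A\hat W,\hat W\rangle=\|\hat W_\xi\|^2,\qquad R=(A-N)\hat W .$$
Then
$$\frac{dN}{ds}=-2\|R\|^2+2\langle R,b\hat W_\xi\rangle\le-\|R\|^2+\|b\|_\infty^2N.\tag{11}$$

At $N=(\mu_k+\mu_{k+1})/2$ we have $\|R\|^2\ge(\mu_{k+1}-\mu_k)^2/4\ge cN$, with $c>0$ independent of $k$. So for large $s$, $N$ cannot cross any of these values upwards, and it stays bounded. Since $N\ge0$, (11) forces $\liminf\|R\|=0$.

Along a suitable sequence, $\hat W$ is therefore bounded in the Sobolev space $H^2$ and converges uniformly to an eigenfunction of $A$. Now $\hat W$ vanishes at the point corresponding to $q_2(h)$, and this point tends to $z_2$. So the eigenfunction vanishes at $z_2$, contrary to the hypothesis. The eigenfunctions have countably many zeros altogether, which gives the second assertion.

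Finally, for odd $n$ and small $\eta>0$, the function $G=\Phi+\eta\Phi^{(n+1)}$ is a cdf. Its perturbed cdf is
$$\Phi(\xi)+\eta(1+h^2)^{-(n+1)/2}\Phi^{(n+1)}(\xi),\qquad \xi=x/\sqrt{1+h^2}.$$
So $G$ and $\Phi$ share their paths at the $n$ levels $\Phi(z)$ with $\Phi^{(n+1)}(z)=0$. □

## References

Agmon, S. and Nirenberg, L. (1967). Lower bounds and uniqueness theorems for solutions of differential equations in a Hilbert space. *Comm. Pure Appl. Math.*, **20**, 207-229.

Allen, B. and Kon, M. (2014). The Marr conjecture and uniqueness of wavelet transforms. arXiv:1401.0542.

Chernoff, H., Gastwirth, J.L. and Johns, M.V. (1967). Asymptotic distribution of linear combinations of functions of order statistics with applications to estimation. *Ann. Math. Statist.*, **38**, 52-72.

Fernandes, M., Guerre, E. and Horta, E. (2021). Smoothing quantile regressions. *J. Bus. Econom. Statist.*, **39**, 338-357.

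Gardner, R.J. and McMullen, P. (1980). On Hammer's X-ray problem. *J. London Math. Soc.* (2), **21**, 171-175.

Henry, D.B. (1985). Some infinite-dimensional Morse–Smale systems defined by parabolic partial differential equations. *J. Differential Equations*, **59**, 165-205.

John, F. (1941). The Dirichlet problem for a hyperbolic equation. *Amer. J. Math.*, **63**, 141-154.

Kaplan, D.M. and Sun, Y. (2017). Smoothed estimating equations for instrumental variables quantile regression. *Econometric Theory*, **33**, 105-157.

Kozek, A.S. (2005). How to combine M-estimators to estimate quantiles and a score function. *Sankhyā*, **67**, 277-294.

Nadaraya, É. (1964). Some new estimates for distribution functions. *Theory Probab. Appl.*, **9**, 497-500.

Pólya, G. and Szegő, G. (1976). *Problems and Theorems in Analysis II.* Springer-Verlag, New York.

Taggart, R.J. (2022). Point forecasting and forecast evaluation with generalized Huber loss. *Electron. J. Statist.*, **16**, 201-231.

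van der Vaart, A.W. (1998). *Asymptotic Statistics.* Cambridge University Press, Cambridge.
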